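# Set-shattering and exact constants in agnostic learning under deterministic labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David and Urner showed that, under deterministic labels, a class of finite diameter is agnostically learnable from $\tilde O(1/\epsilon)$ examples, while every other class needs $\Omega(1/\epsilon^2)$. We sharpen both halves of this dichotomy, class by class. First, every VC class of infinite diameter has, for small $\epsilon$, sample complexity $\Theta((s+\ln(1/\delta))/\epsilon^2)$ with universal constants, where $s$ is the number of arbitrarily large sets that the class set-shatters. This closes a gap left by Ben-David, Hanneke, Mansouri and Shaeiri. We also answer their open question: the parameter in their upper bound can exceed $s$ by an arbitrary factor. Second, when $\ln(1/\delta)$ is large compared with the VC-dimension, we determine the sample complexity of each class up to a factor $1+o(1)$, outside a polylogarithmic window of diameters. One explicit formula covers the fast rate, the slow rate and the transition between them.

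## 1. Introduction

In agnostic learning under deterministic labels, the label is a function of the instance, but this function need not lie in the hypothesis class $H$. The main theorem of Ben-David and Urner (2014, Theorem 12) sorts classes by their *diameter* $D$, the largest number of points on which two hypotheses disagree. A finite diameter gives sample complexity $\tilde O(D/\epsilon)$, and an infinite one forces $\Omega(1/\epsilon^2)$.

Write $d$ for the VC-dimension and $L=\ln(1/\delta)$. Ben-David, Hanneke, Mansouri and Shaeiri (2026) recently reduced the dependence on $D$ to a cube root, which is optimal up to logarithmic factors. For infinite diameter, they placed the coefficient of $1/\epsilon^2$ between two parameters, SET-VC and PERT-VC, and asked whether these can differ.

Our first result identifies that coefficient. It is $s=\text{SET-VC}(H)$, with no logarithmic loss (Theorem 4). The two parameters do differ: for every $d$ there is a class with SET-VC equal to $1$ and PERT-VC equal to $d$ (Theorem 5).

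Our second result gives exact constants. We define an explicit functional $\Psi_H(n,L)$ and show that, at high confidence, the optimal excess error from $n$ examples is $(1+o(1))\Psi_H(n,L)/n$ (Theorem 8). Table 1 lists the consequences. In it, $D^*\in[D,2D]$ is a geometric parameter of the class. The diameter alone thus fixes the sample complexity in the middle row within a factor $2^{1/3}$, and this factor is best possible. The constant in the last row is a quarter of the $2L/\epsilon^2$ examples needed to learn even one noisy label.

Table 1: Sample complexity under deterministic labels, for small $\epsilon$

| Regime | Earlier bounds | This paper |
|---|---|---|
| $D=\infty$ | $\tilde\Omega(s/\epsilon^2)$ and $\tilde O(\text{PERT-VC}/\epsilon^2)$ | $\Theta\big((s+L)/\epsilon^2\big)$ |
| $L\gg d$, $\ L\ln^6\frac1\epsilon\ll D\ll L/\epsilon^3$ | $\tilde\Theta(D^{1/3}L^{2/3}/\epsilon)$ | $(1+o(1))\,\frac38 (D^*)^{1/3}L^{2/3}/\epsilon$ |
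| $L\gg d$, $\ D\gg L/\epsilon^3$ | $\Theta(L/\epsilon^2)$ for $D=\infty$ | $(1+o(1))\,L/(2\epsilon^2)$ |

All our learners are deterministic and output binary classifiers. All our lower bounds also hold for randomized learners.

## 2. Related work

Slow rates under deterministic labels were observed by Kääriäinen (2006). Ben-David and Urner (2014) introduced the diameter, set-shattering, and memorization of the sample as a route to fast rates. They also proved a lower bound for classes that set-shatter infinite sets. Bousquet and Zhivotovskiy (2021) extended the dichotomy to bounded noise by averaging almost empirical minimizers.

The closest work is Ben-David et al. (2026). For finite $D$ they prove the bounds
$$\Omega\Big(\frac{D^{1/3}\min\{L,D\}^{2/3}+d+L}{\epsilon}\Big)\quad\text{and}\quad \tilde O\Big(\frac{D^{1/3}d^{2/3}+D^{1/3}\min\{L,D\}^{2/3}+L}{\epsilon}\Big),$$
and show that the upper bound is nearly attained by some classes. The cube-root rate, and the combination of empirical risk minimization (ERM) with memorization, are theirs. So are the parameters SET-VC and PERT-VC and the bound $\tilde O(\text{PERT-VC}/\epsilon^2+k^\star/\epsilon)$, where $k^\star$ depends on the class. For noisy labels, exact lower bounds were obtained by Kontorovich and Pinelis (2019).

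Several of our tools have precedents.

- Running ERM in each cell of a cover and then aggregating is due to Rakhlin, Sridharan and Tsybakov (2017).
- Hanneke, Larsen and Zhivotovskiy (2024) exploit disagreement among near-optimal hypotheses to remove logarithms.
- Minimizing an upper confidence bound in order to reach an optimal exponent appears in Van Parys, Mohajerin Esfahani and Kuhn (2021).
- We sparsify mixtures by Maurey's sampling argument, and we use a missing-mass estimate of the kind in McAllester and Ortiz (2003).
- Randomized predictors have been rounded by treating heavy points separately and tossing one coin per light point or cell (Larsen, Montasser and Zhivotovskiy, 2024; Okoroafor, 2026). Our rounding uses the labels themselves as the coins, which makes its cost of lower order.

## 3. Definitions

The domain $\mathcal X$ is an infinite standard Borel space, such as $\mathbb N$ or $\mathbb R^p$. We identify it with a Borel subset of $\mathbb R$ and make the usual measurability assumptions on $H\subseteq\{0,1\}^{\mathcal X}$. A distribution $P$ has *deterministic labels* if $y=l(x)$ almost surely for some $l:\mathcal X\to\{0,1\}$. For $t:\mathcal X\to[0,1]$ let $\mathrm{Err}_P(t)=\mathbb E|t(x)-l(x)|$, and let $\mathrm{opt}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h)$. We write $h\Delta h'$ for the set on which $h$ and $h'$ disagree. Throughout, $1\le d=\mathrm{VCdim}(H)<\infty$ and $L=\ln(1/\delta)\ge1$.

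**Definition 1 (Sample complexity)** *A learner* $(\epsilon,\delta)$-learns *$H$ from $n$ examples if, for every $P$ with deterministic labels, its output has error at most $\mathrm{opt}_P(H)+\epsilon$ with probability at least $1-\delta$. The least $n$ for which such a learner exists is $m_H^{\det}(\epsilon,\delta)$. For given $n$, the infimum of the achievable $\epsilon$ is $\epsilon_H(n,\delta)$.*

**Definition 2 (Combinatorial parameters)** *The* diameter *is $D=\sup_{h,h'\in H}|h\Delta h'|$. The class* set-shatters *$A_1,\dots,A_j$ if, for every $v\in\{0,1\}^j$, some $h\in H$ equals $v_i$ on all of $A_i$ for each $i$. Let $s_k$ be the largest number of sets of size $k$ that $H$ set-shatters, and let $s=\text{SET-VC}(H)=\min_k s_k$. Finally, $\text{PERT-VC}(H)$ is the least VC-dimension of a class $H'$ with $\sup_{h\in H}\inf_{h'\in H'}|h\Delta h'|<\infty$.*

Note that $s\le d$, and that $s\ge1$ exactly when $D=\infty$. The *atoms* of a finite list of classifiers are the maximal nonempty sets on which all of them are constant.

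We use the following standard results. Here $P_m$ is the empirical measure of $m$ independent examples, and $\mathcal E$ is a family of sets of VC-dimension at most $d$.

**(T1)** (Haussler, 1995.) Under any probability measure, a subfamily of $\mathcal E$ whose pairwise symmetric differences have mass above $\xi\in(0,1]$ has at most $e(d+1)(2e/\xi)^d$ members.

**(T2)** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) With probability $1-\delta$, all $E\in\mathcal E$ satisfy $|P(E)-P_m(E)|\le\sqrt{\beta P(E)}+\beta$, where $\beta=O((d\ln(e+m/d)+L)/m)$. In particular, each of $P(E),P_m(E)$ is at most twice the other plus $3\beta$.

**(T3)** (Li, Long and Srinivasan, 2001.) For $\alpha,\xi\in(0,1/2)$, a sample of size $O((d\ln(1/\xi)+L)/(\alpha^2\xi))$ ensures, with probability $1-\delta$, that $|P(E)-P_m(E)|\le\alpha(P(E)+P_m(E)+\xi)$ for all $E\in\mathcal E$.

**(T4)** (Anthony and Bartlett, 1999, Chapters 4 and 5.) With arbitrary noisy labels and $\epsilon,\delta<1/64$, a class of VC-dimension $d\ge1$ has sample complexity $\Theta((d+L)/\epsilon^2)$. ERM attains the upper bound. The lower bound is proved by averaging over distributions, so it also applies to randomized learners.

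## 4. The sample complexity of classes of infinite diameter

### 4.1. Characterization by set-shattering

We show that a small fraction of the sample reduces any class to a finite class of VC-dimension at most $s$. Let $\bar m_j(\epsilon,\delta)$ be the supremum of $m_F^{\det}(\epsilon,\delta)$ over finite classes $F$ of VC-dimension at most $j$.

**Lemma 3** *Let $0<\eta\le1/4$ and $\xi=c\eta^4/d^2$, where $c$ is a small universal constant. There is $C_{d,\eta}=(d/\eta)^{2^{O(d)}}$ such that, for all $k\ge1$ and $\epsilon\le\xi$,*
$$m_H^{\det}(\epsilon,\delta)\le \bar m_{s_k}\big((1-2\eta)\epsilon,\delta/3\big)+\frac{\eta L}{\epsilon^2}+C_{d,\eta}\frac{k+L}{\epsilon}.$$

**Proof** We use three independent samples.

*Step 1: a short list.* Apply (T3) with $\alpha=\eta\epsilon/(20\xi)$ and confidence $\delta/3$ to the sets $h\Delta h'$ and $(h\Delta h')\cap(h\Delta l)$, for $h,h'\in H$. They form a family of VC-dimension $O(d)$. The sample size is $O(\xi(d\ln(1/\xi)+L)/(\eta\epsilon)^2)$, which is at most $\eta L/\epsilon^2$ for small $c$. On the event in (T3), each of these sets with $P_m(E)\le2\xi$ has $P(E)\le3\xi$, and therefore $|P(E)-P_m(E)|\le6\alpha\xi\le\eta\epsilon/2$.

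Take a maximal $\xi$-separated subset of $H$ under $P_m$, and use it to partition $H$ into cells of $P_m$-diameter at most $2\xi$. Let $F\subseteq H$ contain one empirical minimizer from each cell. Within a cell, differences of errors are estimated to within $\eta\epsilon$. Hence
$$\min_{f\in F}\mathrm{Err}_P(f)\le\mathrm{opt}_P(H)+\eta\epsilon .$$
By (T1), $|F|\le e(d+1)(2e/\xi)^d$.

*Step 2: small atoms.* The dual VC-dimension of $H$ is less than $2^{d+1}$ (Assouad, 1983). By Sauer's lemma, $F$ therefore has at most $(|F|+1)^{2^{d+1}}$ atoms. Let $Z$ be the union of the atoms with fewer than $k$ points. Draw $\lceil(|Z|+L+2)/(\eta\epsilon)\rceil$ examples and memorize the labels seen in $Z$. By a union bound over the subsets of $Z$, the unseen part of $Z$ has mass at most $\eta\epsilon$ with probability $1-\delta/3$.

*Step 3: large atoms.* Obtain $F'$ and $P'$ by resetting the members of $F$, and the labels, to $0$ on $Z$. Points shattered by $F'$ lie in distinct atoms of size at least $k$, and $F$ set-shatters those atoms. Thus $\mathrm{VCdim}(F')\le s_k$. Also $\mathrm{opt}_{P'}(F')\le\min_F\mathrm{Err}_P$.

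Learn $F'$ under $P'$ with parameters $((1-2\eta)\epsilon,\delta/3)$. Use the result outside $Z$ and the memorized labels inside $Z$. The three losses add up to at most $\epsilon$. ■

**Theorem 4 (Characterizing the slow rate)** *Let $D=\infty$, and let $k$ satisfy $s_k=s$. There is $\epsilon_0=1/(k\,2^{2^{O(d)}})$ such that, for all $\epsilon\le\epsilon_0$ and $\delta\le1/200$,*
$$m_H^{\det}(\epsilon,\delta)=\Theta\Big(\frac{s+\ln(1/\delta)}{\epsilon^2}\Big),$$
*with universal constants.*

**Proof** The upper bound follows from Lemma 3 with $\eta=1/4$ and from (T4).

The lower bound is essentially that of Ben-David and Urner (2014). We include a proof for finite sets. Suppose that $n$ examples suffice, and let $P'$ be any distribution on $\{1,\dots,s\}\times\{0,1\}$. Take set-shattered sets $A_1,\dots,A_s$ of size $N$. Spread the mass $P'(i)$ uniformly over $A_i$, and label the points of $A_i$ independently according to $P'(\cdot\mid i)$. Up to total variation $n^2/N$, a sample from this random distribution is a $P'$-sample in which each $i$ is replaced by a fresh random point of $A_i$. So we can simulate the learner from $n$ examples of $P'$.

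Let $t_i$ be the average of its output over $A_i$. Given the sample, the unseen labels are independent. By Chebyshev's inequality, as $N\to\infty$, the error of the output is $\mathbb E_{P'}|t_i-y|+o(1)$ and $\mathrm{opt}$ is at most the Bayes error of $P'$ plus $o(1)$. Both statements hold in probability, uniformly in $P'$. Rounding each $t_i$ to the nearest label at most doubles the excess over the Bayes error.

For large $N$ we have thus learned all functions on $s$ points under noisy labels, with parameters $(3\epsilon,2\delta)$. Now apply (T4). ■

### 4.2. A gap between SET-VC and PERT-VC

**Theorem 5** *For every $d\ge1$ there is a class over a countable domain with $\text{SET-VC}(H)=1$ and $\text{PERT-VC}(H)=\mathrm{VCdim}(H)=d$.*

**Proof** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over primes $q>d$. For each $q$, let $H$ contain the indicator of the graph of every polynomial over $\mathbb F_q$ of degree less than $d$.

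Two distinct graphs share fewer than $d$ points. Shattering $d+1$ points, or set-shattering two sets of size $d$, would require two distinct graphs with $d$ common points. So $\mathrm{VCdim}(H)\le d$ and $s\le1$. The diameter is infinite, so $s=1$.

Now change each hypothesis on at most $k$ points, and fix a prime $q>2^dd(k+1)$. Draw distinct $x_1,\dots,x_d\in\mathbb F_q$ uniformly, and independent uniform $y_1,\dots,y_d\in\mathbb F_q$. For $I\subseteq\{1,\dots,d\}$, let $p_I$ be the polynomial of degree less than $d$ with $p_I(x_i)=y_i+\mathbb 1[i\notin I]$. The graphs of the $p_I$ shatter the points $(x_i,y_i)$.

Given the $x_i$, each $p_I$ is uniform, so it is independent of them. The changes to its graph meet at most $k$ vertical lines. They therefore meet one of our $d$ points with probability at most $dk/q$. Since $2^ddk/q<1$, some choice of points remains shattered after all the changes. ■

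By Theorem 4, this class has sample complexity $\Theta(L/\epsilon^2)$ for small $\epsilon$, with no factor $d$.

## 5. The exact sample complexity at high confidence

### 5.1. Characterization of the constant

Let $\pi$ be a finitely supported distribution on $H$, with mean $\bar\pi(x)=\mathbb E_{h\sim\pi}h(x)$. Let $\lambda\ge0$ be a finitely supported weight function on $\mathcal X$, and put $\|u\|_\lambda^2=\sum_x\lambda_xu(x)^2$. With $w(q)=(\sqrt q+\sqrt{1-q})^2$, define
$$A=\mathbb E_\pi\|h-\bar\pi\|_\lambda,\qquad V=\mathbb E_\pi\|h-\bar\pi\|_\lambda^2,\qquad B=\frac14\sum_x\lambda_x^2\,w(\bar\pi(x)).$$
The quantity $A$ measures the uncertainty that remains after hedging among hypotheses. The quantity $B$ measures what memorization wins back.

**Definition 6** *Let*
$$\Psi(n,L)=\Psi_H(n,L)=\sup\Big\{\sqrt{2L}\,A-B\ :\ \pi,\lambda\text{ with }\textstyle\sum_x\lambda_x\le n\Big\}.$$
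*The* effective diameter *of $H$ is $D^*=\sup_{\pi,\,\lambda\ne0}8A^4/B$.*

We call the pairs $(\pi,\lambda)$ in the first supremum *admissible*. For comparison, put
$$\psi_D(n,L)=\max_{0\le v\le n}\Big\{\sqrt{Lv/2}-\frac{v^2}{2D}\Big\}=\begin{cases}\frac38D^{1/3}L^{2/3}&\text{if }2n\ge D^{2/3}L^{1/3},\\[2pt] \sqrt{Ln/2}-n^2/(2D)&\text{otherwise.}\end{cases}$$

**Lemma 7** *The following hold, with $n=\infty$ allowed when $D<\infty$.*

*1.) Every admissible pair has $\sqrt{2LV}-B\le\psi_{2D}$, and $\psi_D\le\Psi\le\psi_{2D}\le2^{1/3}\psi_D$. Hence $\Psi=\Theta(\min\{D^{1/3}L^{2/3},\sqrt{Ln}\})$. Also $D\le D^*\le2D$.*

*2.) For $a\ge1\ge b>0$, every admissible pair has $a\sqrt{2L}A-bB\le a^{4/3}b^{-1/3}\Psi$. Hence $\Psi(n,aL)\le a^{2/3}\Psi(n,L)$, and $\Psi$ is subadditive in $L$.*

*3.) For $0<\eta\le1/5$ and an integer $k\ge1/\eta$, some admissible pair has $\sqrt{2L}A-B\ge(1-5\eta)\Psi$ and $B\le3\Psi$, with $\pi$ uniform on a $k$-tuple and $\lambda$ supported on $\{0<\bar\pi<1\}$.*

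**Proof** 1.) Let $\pi$ be uniform on two hypotheses, and spread weight $v$ evenly over $D$ points where they disagree (arbitrarily many if $D=\infty$). Then $A=\sqrt v/2$ and $B=v^2/(2D)$. This gives the lower bounds on $\Psi$ and $D^*$.

For a general pair, put $r_x=4\bar\pi(x)(1-\bar\pi(x))$ and $v=\sum\lambda_xr_x=4V\le n$. We have $\sum r_x=2\,\mathbb E_{h,h'\sim\pi}|h\Delta h'|\le2D$ and $w(\bar\pi(x))=1+\sqrt{r_x}\ge2r_x$. By Cauchy–Schwarz, $v^2\le\sum r_x\sum\lambda_x^2r_x\le4DB$. Together with $A\le\sqrt V$, this gives the upper bounds. Replacing $v$ by $2^{-2/3}v$ shows that $\psi_{2D}\le2^{1/3}\psi_D$.

2.) Apply the definition of $\Psi$ to the weights $(b/a)^{2/3}\lambda$. Subadditivity follows because $\Psi(n,L)/L$ is nonincreasing.

3.) By part 2 with $a=1$ and $b=1/8$, a pair of nonnegative value has $B\le3\Psi$ and $\sqrt{2L}A\le4\Psi$. Start from a pair of value at least $(1-\eta)\Psi$, and replace $\pi$ by the empirical distribution $\pi'$ of $k$ independent draws $h_i$. Jensen's inequality gives $\mathbb E[\|h_i-\bar\pi'\|_\lambda\mid h_i]\ge(1-1/k)\|h_i-\bar\pi\|_\lambda$. Since $w$ is concave, the expectation of $B$ does not increase. Some draw therefore has value at least $(1-5\eta)\Psi$. Deleting the points with $\bar\pi'\in\{0,1\}$ only raises the value. ■

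**Theorem 8 (Characterizing the constant)** *For every $\eta\in(0,1)$ there is $C$, depending only on $\eta$, such that the following hold for every class $H$.*

*1.) For all $n\ge d+L$,*
$$n\,\epsilon_H(n,\delta)\le(1+\eta)\Psi_H(n,L)+C\,\Psi_H(n,d)+C(d+L)\ln^2\frac{en}{d+L}.$$

*2.) If $L\ge C$ and $\min\{D,n\}\ge CL$, then $n\,\epsilon_H(n,\delta)\ge(1-\eta)\Psi_H(n,L)$.*

The two parts are proved in Sections 5.2 and 5.3. At every confidence level, part 1 also turns the multiplicative logarithms in the bound of Ben-David et al. (2026) into an additive term that does not involve $D$.

**Corollary 9** *Along any sequence of classes and parameters with $\epsilon\to0$ and $L/d\to\infty$,*
$$m_H^{\det}(\epsilon,\delta)=(1+o(1))\cdot\begin{cases}L/\epsilon&\text{if }D=o(L),\\ \frac38(D^*)^{1/3}L^{2/3}/\epsilon&\text{if }L\ln^6(1/\epsilon)=o(D)\text{ and }D=o(L/\epsilon^3),\\ L/(2\epsilon^2)&\text{if }L/\epsilon^3=o(D).\end{cases}$$

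**Proof** The first case is elementary. Memorize the sample and follow a fixed $h_0\in H$ elsewhere. The excess over any $h\in H$ is at most the unseen mass of $h_0\Delta h$, which exceeds $\epsilon$ with probability at most $2^D(1-\epsilon)^n$. Conversely, take two distinct hypotheses. Put mass $\epsilon'>\epsilon$ on a point where they differ, and the rest on a point where they agree. For one of the two labelings, the learner fails with probability at least $(1-\epsilon')^n/2$.

In the other two cases, let $n$ be a fixed multiple of the claimed value. Then $n/L\to\infty$ and $n/L=O(\epsilon^{-2})$. The last two terms in part 1 of Theorem 8 are $o(\Psi(n,L))$, so $n\epsilon_H(n,\delta)\sim\Psi(n,L)$. In the third case, Lemma 7 gives $\Psi(n,L)\sim\sqrt{Ln/2}$.

In the second case, optimizing the scale of $\lambda$ gives $\Psi(\infty,L)=\frac38(D^*)^{1/3}L^{2/3}$. The pair from Lemma 7(3) for $n=\infty$ has at most $kD$ support points. Its total weight is at most $\sqrt{12kD\,\Psi(\infty,L)}=O(\sqrt k\,D^{2/3}L^{1/3})=o(n)$. Hence $\Psi(n,L)\sim\Psi(\infty,L)$. ■

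Both ends of the range of $D^*$ occur. For two hypotheses with probabilities $q,1-q$, put $r=4q(1-q)$. Then $8A^4/B\le2r^4D/(1+\sqrt r)\le D$, so $D^*=D$. For the parities on $\{0,1\}^j$, extended by zero, take $\pi$ uniform and $\lambda$ uniform on the nonzero points. This gives $D^*\ge2^j-1=2D-1$.

**Corollary 10** *For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, such that every class with $D=\infty$ satisfies, for all $\epsilon\le\epsilon_0(H,\eta)$ and $L\ge C$,*
$$\frac{(1-\eta)L+cs}{2\epsilon^2}\le m_H^{\det}(\epsilon,\delta)\le\frac{(1+\eta)L+Cs}{2\epsilon^2}.$$

**Proof** We always have $\Psi(n,L)\le\sqrt{Ln/2}$, with equality if $D=\infty$. So Theorem 8(1) gives $\bar m_s(\epsilon,\delta)\le((1+\eta)L+Cs)/(2\epsilon^2)$ for $\epsilon$ small in terms of $\eta$. Insert this into Lemma 3 and rescale $\eta$. For the lower bound, take a convex combination of the lower bounds in Theorems 8 and 4. ■

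### 5.2. A learner that attains the constant

Fix $\eta\le1/40$, and let $k=2^r$ be the least power of two with $k\ge\eta^{-2}$. In this subsection and in the appendices, $C$ denotes constants that depend only on $\eta$, while $O(\cdot)$ hides universal constants. Put
$$z=d+L,\qquad \nu=\ln(en/z).$$
The learner uses a main sample $S$ of size $n$ and four auxiliary samples of size $n'=\lceil\eta n\rceil$.

We scale all masses by $n$. Let $\Lambda=nP_{\mathcal X}$, $\lambda_x=\Lambda(\{x\})$, $\mathrm{er}(t)=n\,\mathrm{Err}_P(t)$ and $\mathrm{er}^*=n\,\mathrm{opt}_P(H)$. Let $\theta(E)=\int_E(2l-1)\,d\Lambda$. The gain from memorizing $S$, and its mean under Poisson sampling, are
$$\Gamma_S(t)=\sum_{x\text{ seen in }S}\lambda_x|t(x)-l(x)|,\qquad\Gamma(t)=\sum_x\lambda_x(1-e^{-\lambda_x})|t(x)-l(x)|.$$
The functions $\mathrm{er}$, $\Gamma_S$ and $\Gamma$ are affine in $t$.

The learner builds a list, hedges among its members, memorizes $S$, and rounds. Memorization needs no lemma, and there is one for each of the other stages. The first and the third lemma are proved in the appendices.

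**Lemma 11 (List)** *There is $C_1$, depending only on $\eta$, such that the following holds with $R=\min\{D^{1/3}z^{2/3},\sqrt{zn}\}+C_1z\nu^2$. From two auxiliary samples one can compute a finite set $F$ of classifiers that is either a singleton or a subset of $H$. With probability $1-\delta/4$, writing $K=\min_{f\in F}\Gamma(f)$,*
$$\min_{f\in F}\mathrm{er}(f)\le\mathrm{er}^*+2\eta R+\eta K\qquad\text{and}\qquad\ln|F|\le Cd\ln(2+K/R).$$

**Lemma 12 (Hedging)** *Let $F$ be a finite set in a space with a Euclidean seminorm, and let $c:F\to\mathbb R$. There is $\pi$, uniform on a $k$-tuple from $F$, such that every $f\in F$ satisfies*
$$c(f)-\mathbb E_\pi c(h)+\|f-\bar\pi\|\le\mathbb E_\pi\|h-\bar\pi\|+6\eta\big(\mathbb E_\pi\|h-\bar\pi\|^2\big)^{1/2}.$$

**Proof** By Kakutani's fixed point theorem, some distribution $\mu$ on $F$ is supported on the maximizers of $c(f)+\|f-\bar\mu\|$. Let $\pi$ be the empirical distribution of $k$ independent draws $h_i$ from $\mu$. Every $h_i$ is a maximizer, so for all $f$,
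$$c(f)+\|f-\bar\pi\|\le\mathbb E_\pi\big[c(h)+\|h-\bar\pi\|\big]+2\|\bar\pi-\bar\mu\|.$$
Jensen's inequality and symmetrization give
$$\mathbb E\|\bar\pi-\bar\mu\|\le\frac2k\mathbb E\Big\|\sum_{i\le k/2}(h_i-h_{i+k/2})\Big\|\le\frac2k\mathbb E\Big(\sum_{i\le k/2}\|h_i-h_{i+k/2}\|^2\Big)^{1/2}\le\sqrt{\frac8k}\ \mathbb E\big(\mathbb E_\pi\|h-\bar\pi\|^2\big)^{1/2}.$$
Some draw therefore has $\|\bar\pi-\bar\mu\|\le3\eta(\mathbb E_\pi\|h-\bar\pi\|^2)^{1/2}$. ■

**Lemma 13 (Rounding)** *Let $G_1,\dots,G_J$ be disjoint sets, with $J\le2^k$. Let $g$ be binary outside their union, and constant on each $G_j$ with a value in $\{1/k,\dots,1-1/k\}$. From two auxiliary samples, a deterministic procedure computes a binary $\hat f$ such that, with probability $1-\delta/4$,*
$$\mathrm{er}(\hat f)\le\mathrm{er}(g)-U+Cz\nu,\qquad\text{where }U=\frac1{4k}\sum_j\frac{\theta(G_j)^2}{\Lambda(G_j)}\quad(0/0=0).$$

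**Proof [of Theorem 8, part 1]** Compute $F$ by Lemma 11, and put $L'=L+(k+1)\ln|F|+4$.

*Step 1: concentration.* Let $\widehat{\mathrm{er}}(t)=\sum_i|t(x_i)-y_i|$ and $\|u\|_S^2=\sum_iu(x_i)^2$, with sums over $S$. With probability $1-\delta/4$, the following hold for every $f\in F$ and every average $t$ of $k$ members of $F$:
$$\mathrm{er}(t)-\mathrm{er}(f)\le\widehat{\mathrm{er}}(t)-\widehat{\mathrm{er}}(f)+\sqrt{2L'}\,\|f-t\|_\Lambda+L',\qquad\big|\,\|f-t\|_S-\|f-t\|_\Lambda\big|\le3\sqrt{L'},\tag{1}$$
$$\Gamma_S(t)\ge(1-\eta)\Gamma(t)-L'/\eta.\tag{2}$$
For a single pair $(f,t)$, Bernstein's inequality shows that (1) fails with probability at most $3e^{-L'}$.

It suffices to prove (2) for $t\in F$. Suppose first that the sample size is Poisson with mean $n$, so that points are seen independently. For $u\in[0,1]$, the derivative in $u$ of $-\ln(e^{-\lambda}+(1-e^{-\lambda})e^{-u\lambda})$ is at least $\lambda(1-e^{-(1-u)\lambda})\ge(1-u)\lambda(1-e^{-\lambda})$. Hence $\mathbb Ee^{-\eta\Gamma_S(t)}\le e^{-\eta(1-\eta)\Gamma(t)}$, and (2) fails with probability at most $e^{-L'}$. For a fixed sample size this at most doubles, because $\Gamma_S$ grows with $S$ and the Poisson size is at most $n$ with probability at least $1/2$. A union bound proves the claim.

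*Step 2: the output.* Apply Lemma 12 with $c=-\widehat{\mathrm{er}}$ and the seminorm $\sqrt{2L'}\|\cdot\|_S$, and let $t=\bar\pi$. By (1),
$$\mathrm{er}(t)-\min_F\mathrm{er}\le\sqrt{2L'}\big(A_\Lambda+6\eta\sqrt{V_\Lambda}\big)+O(L'),\tag{3}$$
where $A_\Lambda,V_\Lambda$ are $A,V$ computed in $L_2(\Lambda)$. Let $g$ equal the observed labels on $S$ and equal $t$ elsewhere, so that $\mathrm{er}(g)=\mathrm{er}(t)-\Gamma_S(t)$. Let $T_1,\dots,T_J$ be the atoms of the $k$-tuple on which $0<t<1$. The output $\hat f$ is the rounding of $g$ from Lemma 13, with $G_j=T_j\setminus S$.

*Step 3: irregular atoms.* Call $T_j$ *regular* if $|\theta(T_j)|\le\eta\Lambda(T_j)$ and its points with $\lambda_x>\eta$ have total mass at most $\eta\Lambda(T_j)$. Recall that $|t-l|\ge1/k$ on $T_j$.

If the second condition fails, $T_j$ contributes at least $\eta^2\Lambda(T_j)/(2k)$ to $\Gamma(t)$. If the first fails, then $\Lambda(T_j\cap S)$ or $|\theta(G_j)|$ is at least $\eta\Lambda(T_j)/2$. In that case $T_j$ contributes at least $\eta^2\Lambda(T_j)/(16k)$ to $\Gamma_S(t)+U$. The irregular atoms thus have total mass $W\le C(\Gamma(t)+\Gamma_S(t)+U)$. Deleting them from $\Lambda$ lowers the right side of (3) by at most
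$$2\sqrt{2L'W}\le\eta\big(\Gamma(t)+\Gamma_S(t)+U\big)+CL'.\tag{4}$$

*Step 4: regular atoms.* Define new weights by spreading $\Lambda(T_j)$ evenly over each regular $T_j$. If $T_j$ is infinite, use a finite subset, so large that all infinite atoms together contribute at most $1$ to $B$. Let $A,V,B$ refer to $\pi$ and these weights. Then $A$ and $V$ equal their values for $\Lambda$ restricted to the regular atoms.

Consider a regular atom with $N<\infty$ points, mass $M>0$ and $t=q$. For each label $y$, its $N_y$ points with label $y$ and $\lambda_x\le\eta$ have mass at least $(1-3\eta)M/2$. Using Cauchy–Schwarz twice, the atom contributes to $\Gamma(t)$ at least
$$(1-\eta)(1-3\eta)^2\frac{M^2}4\Big(\frac{1-q}{N_1}+\frac q{N_0}\Big)\ge(1-7\eta)\frac{M^2w(q)}{4N}.$$
Hence $\Gamma(t)\ge(1-7\eta)B-1$.

*Step 5: summing up.* Combine Lemmas 11 and 13 with (2), (3), (4) and $K\le\Gamma(t)$:
$$\begin{aligned}\mathrm{er}(\hat f)-\mathrm{er}^*&\le\sqrt{2L'}\big(A+6\eta\sqrt V\big)-(1-5\eta)\Gamma(t)-\eta K+2\eta R+C(L'+z\nu)\\&\le\big[\sqrt{2L'}A-(1-18\eta)B\big]+6\eta\big[\sqrt{2L'V}-B\big]-\eta K+2\eta R+C(L'+z\nu).\end{aligned}$$
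If $F$ is a singleton, the brackets vanish. Otherwise our pair is admissible for $H$, and Lemma 7 bounds the two bracketed terms together by $(1+O(\eta))\Psi(n,L')$.

We have $L'\le L+Cd\ln(2+K/R)$. Also $d=O(\Psi(n,d))$, since $d\le\min\{D,n\}$, and $\Psi(n,d)=O(R)$. By Lemma 7(2), replacing $L'$ by $L$ everywhere costs at most
$$C\Psi(n,d)\ln(2+K/R)\le\eta K+C'\Psi(n,d),$$
where $C'$ depends only on $\eta$. Finally, $R=O(\Psi(n,L)+\Psi(n,d))+C_1z\nu^2$. So with probability at least $1-\delta$,
$$\mathrm{er}(\hat f)-\mathrm{er}^*\le(1+O(\eta))\Psi(n,L)+C\Psi(n,d)+Cz\nu^2 .$$
The theorem is trivial for sample sizes at most $Cz$. Above that, the total sample size is $(1+O(\eta))n$, and the right side is nondecreasing in $n$. Rescaling $\eta$ completes the proof. ■

### 5.3. A matching lower bound

**Proof [of Theorem 8, part 2]** Fix a small $\eta$, and let $k=2\lceil1/\eta\rceil$, $N=(1+\eta)n$, $\Psi=\Psi(N,L)$ and $\tau=\sqrt{L/\Psi}$. By Lemma 7(1), it suffices to work in the limit $L\to\infty$, $\tau\to0$. Implied constants in Steps 1–3 may depend on $k$, and on nothing else.

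*Step 1: the distributions.* If $D<\infty$, take the pair from Lemma 7(3) and delete the points with $\lambda_x>\tau$. Their weight is at most $4B/\tau\le12\Psi/\tau$, so $\sqrt{2L}A$ drops by at most $\Psi\sqrt{24\tau}$. The $k$ hypotheses agree at some point $x_0$, because $\mathcal X$ is infinite. In every measure below, $x_0$ gets their common label and weight $N-\sum\lambda_x$.

If $D=\infty$, let $\pi$ be uniform on two hypotheses, and spread weight exactly $N$ over sufficiently many points where they differ. No $x_0$ is needed. In both cases,
$$\lambda_x\le\tau,\qquad\sum_x\lambda_x^2\le12\Psi,\qquad\sqrt{2L}A-B\ge(1-5\eta-o(1))\Psi.$$

From now on, sums run over the support of $\lambda$. There $q=\bar\pi$ lies in $[1/k,1-1/k]$. Draw the labels independently, with $l(x)=y$ having probability $\varphi_{x,y}$, where
$$\varphi_{x,1}=\frac{\sqrt{1-q(x)}}{\sqrt{q(x)}+\sqrt{1-q(x)}},\qquad\varphi_{x,0}=1-\varphi_{x,1}.$$
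This choice gives $\mathbb E_\pi[1/\varphi_{x,1-h(x)}]=w(q(x))$. Put $\alpha_{x,y}=\lambda_x/(2\varphi_{x,y})=O(\lambda_x)$, $a_x=\alpha_{x,l(x)}+\alpha_{x,l(x)}^2$ and $\sigma=2l-1$. Define
$$u_h=\frac{\sqrt{2L}\,(h-q)}{\|h-q\|_\lambda+\sqrt{2L}/\tau},\qquad\bar u=\mathbb E_\pi u_h.$$
Then $|u_h|\le\tau$ and $\|u_h\|_\lambda^2\le2L$. Moreover $\langle u_h,h-q\rangle_\lambda\ge\sqrt{2L}\|h-q\|_\lambda-2\tau\Psi$. For $h$ in the support of $\pi$, define the measures
$$\Lambda_h(x)=a_x\big(1+\sigma(x)(u_h-\bar u)(x)\big),\qquad Q(x)=a_x\big(1-\sigma(x)\bar u(x)\big).$$

Under $\mathbb Q$, we draw $l$ and then a randomly ordered Poisson sample of intensity $Q$, with counts $N_x$. The law $\mathbb P_h$ is the same with $\Lambda_h$ in place of $Q$. Let $\hat f$ be the learner's output on the first $n$ examples, or $0$ if there are fewer. By Chebyshev's inequality, with $\mathbb Q$-probability $1-o(1)$, all these measures have total mass $(1+o(1))N$ and there are at least $n$ examples.

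*Step 2: the average excess.* Let $\mathrm{er}_h(f)=\Lambda_h(f\Delta l)$. Since $\mathbb E_\pi\Lambda_h(x)=a_x$,
$$\mathbb E_\pi\mathrm{er}_h(\hat f)\ge\sum_{x:N_x=0}a_x\mathbb 1[\hat f(x)\ne l(x)].$$
Under $\mathbb Q$, given the sample and the learner's coins, the unseen labels are independent. So this sum has conditional variance $O(\sum\lambda_x^2)=O(\Psi)$. Its conditional mean is at least $\sum c_x\mathbb 1[N_x=0]$, where $c_x=\min_y\mathbb E[a_x\mathbb 1[l(x)=y]\mid N_x=0]$. The latter sum also has variance $O(\Psi)$. Writing $\alpha=\alpha_{x,y}$, we have for either $y$
$$\mathbb E\big[a_x\mathbb 1[l(x)=y,\,N_x=0]\big]\ge\varphi_{x,y}(\alpha+\alpha^2)\big(1-(1+O(\tau))\alpha\big)\ge\lambda_x/2-O(\tau\lambda_x^2).$$
Hence $\mathbb E_\pi\mathrm{er}_h(\hat f)\ge\frac12\sum\lambda_x-o(\Psi)$ with $\mathbb Q$-probability $1-o(1)$.

The quantity $\mathbb E_\pi\mathrm{er}_h(h)$ depends only on $l$. It has variance $O(\Psi)$ and mean
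$$\sum_x\mathbb E_\pi\Big(\frac{\lambda_x}2+\frac{\lambda_x^2}{4\varphi_{x,1-h(x)}}\Big)\big(1+(1-2h(x))(u_h-\bar u)(x)\big)\le\frac12\sum_x\lambda_x-\mathbb E_\pi\langle u_h,h-q\rangle_\lambda+(1+2\tau)B.$$
Subtracting, with $\mathbb Q$-probability $1-o(1)$ some $h$ in the support of $\pi$ satisfies
$$\mathrm{er}_h(\hat f)-\mathrm{er}_h(h)\ge\sqrt{2L}A-B-o(\Psi)\ge(1-6\eta)\Psi.\tag{5}$$

*Step 3: change of measure.* The log-likelihood ratio
$$W_h=\ln\frac{d\mathbb Q}{d\mathbb P_h}=\sum_x\Big(N_x\ln\frac{Q(x)}{\Lambda_h(x)}-Q(x)+\Lambda_h(x)\Big)$$
has independent terms, and $\Lambda_h(x)-Q(x)=a_x\sigma(x)u_h(x)$. Under $\mathbb Q$ and given $l$, the term at $x$ has mean $(1+O(\tau))a_xu_h(x)^2/2$ and variance $O(a_xu_h(x)^2)$. Also $\mathbb Ea_x=(1+O(\tau))\lambda_x$. So $W_h$ has mean at most $(1+o(1))L$ and variance $O(L)$. With $\mathbb Q$-probability $1-o(1)$, every $W_h$ is therefore at most $(1+\eta)L$.

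*Step 4: conclusion.* For some fixed $h$, the following event has $\mathbb Q$-probability at least $1/(2k)$: inequality (5) holds, $W_h\le(1+\eta)L$, there are at least $n$ examples, and $\Lambda_h(\mathcal X)\le(1+\eta)N$. Its $\mathbb P_h$-probability is at least $e^{-(1+\eta)L}/(2k)>e^{-(1+2\eta)L}$.

Under $\mathbb P_h$, given $l$ and a sample size of at least $n$, the first $n$ examples are independent draws from $\Lambda_h/\Lambda_h(\mathcal X)$. So for some fixed labeling, the learner's excess error is at least $(1-8\eta)\Psi(n,L)/n$ with probability greater than $e^{-(1+2\eta)L}$. Apply this with $L/(1+2\eta)$ in place of $L$, use Lemma 7(2), and rescale $\eta$. ■

## 6. Discussion

For infinite diameter and small $\epsilon$, the sample complexity of every class is now known up to universal constants, and its confidence term is known exactly. For finite diameter, our bounds do not match in two ranges. When $L=O(d)$, the term $\Psi_H(n,d)$ need not be tight for an individual class. When $D$ lies between the orders $L$ and $L\ln^6(1/\epsilon)$, the additive term in Theorem 8 is too large to give the exact constant. We also have not determined how small $\epsilon$ must be in Theorem 4. Our threshold is doubly exponentially small in $d$.

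## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

S. Ben-David, S. Hanneke, F. Mansouri, and A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. In *COLT*, 2014.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 10(4), 2021.

S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. arXiv:2407.19777, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2), 1995.

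M. Kääriäinen. Active learning in the non-realizable case. In *ALT*, 2006.

A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 47(5), 2019.

K. G. Larsen, O. Montasser, and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4, 2003.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2), 2017.

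B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 67(6), 2021.

## Appendix A. Proof of Lemma 11

**Proof** Put $u_0=R^2/z\ge R$, $\rho(f,g)=\Lambda(f\Delta g)$ and $M_f=f\Delta l$. Fix $h^*,h_0\in H$ with $\mathrm{er}(h^*)\le\mathrm{er}^*+1$ and $\Gamma(h_0)\le\inf_H\Gamma+1$. We will choose a small $\xi\le1/5$ and then a large $C_1$, both depending only on $\eta$. The constants $C$ below depend on neither.

*Step 1: mistakes concentrate on a set of small mass.* Let $f$ be a classifier, $\kappa=\Gamma(f)/R$ and $0<u\le u_0$. We claim that some set $E$ satisfies
$$\Lambda(E)\le3(1+\kappa)u_0^2/u\qquad\text{and}\qquad\Lambda((Z\cap M_f)\setminus E)\le u\ \text{ whenever }|Z|\le2D.\tag{6}$$
If $u_0\ge n$, which includes the case $D=\infty$, take $E=\mathcal X$. Otherwise $R^3\ge Dz^2$, that is, $DR\le u_0^2$. Take $E=\{x\in M_f:\lambda_x>u/(2D)\}$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we get $\Lambda(E)\le(1+2D/u)\kappa R$, and (6) follows. With $u=u_0$, it gives
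$$\Lambda(Z\cap M_f)\le4(1+\kappa)u_0\quad\text{whenever }|Z|\le2D.\tag{7}$$

*Step 2: the procedure.* Let $\mathrm{Maj}\supseteq H$ be the class of majority votes of three members of $H$. A member of $\mathrm{Maj}$ differs from a member of $H$ on at most $2D$ points. Hats denote empirical quantities on the first sample, scaled to total mass $n$.

Apply (T2) to the sets $f\Delta g$, $(f\Delta g)\cap M_f$ and $(f\Delta g)\cap M_{h_0}$, for $f,g\in\mathrm{Maj}$. For some $a=Cz\nu$, the following holds on both samples with probability $1-\delta/8$. The true and empirical masses of each such set are each at most twice the other plus $a$, and
$$\big|\widehat{\mathrm{er}}(f)-\widehat{\mathrm{er}}(g)-\mathrm{er}(f)+\mathrm{er}(g)\big|\le\sqrt{a\rho(f,g)}+a.\tag{8}$$
Since $au_0=CR^2\nu$, there is $\gamma=CR\nu\ge\max\{a,R\}$ such that
$$\sqrt{32a(1+\kappa)u_0}+8a\le\eta R(1+\kappa)+\gamma/2\quad\text{for all }\kappa\ge0.\tag{9}$$

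Let $\hat h$ and $\hat g$ minimize $\widehat{\mathrm{er}}$ over $H$ and over $\mathrm{Maj}$. If $\widehat{\mathrm{er}}(\hat g)\le\widehat{\mathrm{er}}(\hat h)-\gamma$, output $F=\{\hat g\}$.

Otherwise let $\hat H=\{h\in H:\widehat{\mathrm{er}}(h)\le\widehat{\mathrm{er}}(\hat h)+\gamma\}$. Take a maximal $\xi u_0$-separated set of centers in $\hat H$ under $\hat\rho$, and assign each member of $\hat H$ to a nearest center. Let $F$ consist of $\hat h$ and, from each cell, a minimizer of the error on the second sample.

We will show that $\min_F\mathrm{er}\le\mathrm{er}(h^*)+\eta R(1+\kappa)$ for some $\kappa\le(K+1)/R$. This gives the first assertion once $C_1\ge2/\eta$.

*Step 3: the singleton case.* Here let $\kappa=\Gamma(\hat g)/R$. If $\mathrm{er}(\hat g)>\mathrm{er}(h^*)$, then $\hat g$ errs on at least half of the mass of $\hat g\Delta h^*$. By (7), $\rho(\hat g,h^*)\le8(1+\kappa)u_0$. Now (8) and (9) give $\mathrm{er}(\hat g)-\mathrm{er}(h^*)\le\eta R(1+\kappa)$.

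*Step 4: the size of the list.* In the other case let $\kappa=\Gamma(h_0)/R$. For $h,h'\in H$ we have the identity
$$\hat\rho(h,h')=2\hat\Lambda\big((h\Delta h')\cap M_{h_0}\big)+\widehat{\mathrm{er}}(h)+\widehat{\mathrm{er}}(h')-2\,\widehat{\mathrm{er}}\big(\mathrm{maj}(h,h',h_0)\big).$$
The majority vote has empirical error at least $\widehat{\mathrm{er}}(\hat h)-\gamma$. So if $X\ge\gamma$ and both $h$ and $h'$ have empirical error at most $\widehat{\mathrm{er}}(\hat h)+X$, then
$$\rho(h,h')\le8\Lambda\big((h\Delta h')\cap M_{h_0}\big)+13X.\tag{10}$$

Let $26\gamma\le u\le u_0$, and take $E$ from (6) for $h_0$ and $u/32$. By (10), members of $\hat H$ at $\rho$-distance more than $u$ disagree on mass more than $u/32$ inside $E$. Apply (T1) to the normalized restriction of $\Lambda$ to $E$. Every $u$-separated subset of $\hat H$ then has size at most
$$\big(C(1+\kappa)u_0^2/u^2\big)^d.\tag{11}$$
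Since $u_0\ge C_1R\nu^2$, a large $C_1$ ensures $\xi u_0\ge104\gamma$. The centers are then $\xi u_0/4$-separated under $\rho$, and (11) gives the bound on $\ln|F|$. Each cell has $\rho$-diameter at most $5\xi u_0$.

*Step 5: the quality of the list.* Suppose first that $h^*\notin\hat H$, and let $X=\widehat{\mathrm{er}}(h^*)-\widehat{\mathrm{er}}(\hat h)>\gamma$. By (10) and (7), $\rho(\hat h,h^*)\le32(1+\kappa)u_0+13X$. Using (8), the inequality $\sqrt{13aX}\le X/2+7a$, and (9), we get
$$\mathrm{er}(\hat h)-\mathrm{er}(h^*)\le\sqrt{32a(1+\kappa)u_0}+8a-X/2\le\eta R(1+\kappa).$$

Now suppose that $h^*\in\hat H$. Condition on the first sample. We chain inside the cell of $h^*$. Let $v_i=5\xi u_04^{-i}$, and let $I$ be the last index with $v_I\ge26\gamma$, so that $I\le\ln(R/z)$. Let $\mathcal N_0=\{h^*\}$. For $1\le i\le I$, let $\mathcal N_i$ be a maximal $v_i$-separated subset of the cell under $\rho$, and link each of its members to a member of $\mathcal N_{i-1}$ within distance $v_{i-1}$.

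Put $b=\ln((2+\kappa)/\xi)$. Use (11), Bernstein's inequality and a union bound. With probability $1-\delta/8$, the second sample estimates the error difference along every link of every level $i$ to within
$$C\big(\sqrt{v_iz(b+i)}+z(b+i)\big).$$
Every member of the cell is within $v_I<104\gamma$ of $\mathcal N_I$, and (8) for the second sample covers this last link. So the error difference between $h^*$ and any member of its cell is estimated to within
$$C\big(R\sqrt{\xi b}+zI^2b+\sqrt{a\gamma}+a\big)\le CR\big(\sqrt\xi+C_1^{-1/2}\big)\,b.$$
Here we used $z\ln^2(R/z)=O(\sqrt{zR})$ and $z\nu^2\le R/C_1$. Finally, $b\le(1+\kappa)\ln(e/\xi)$. Choosing $\xi$ small and then $C_1$ large makes the bound at most $\eta R(1+\kappa)$. The minimizer from this cell therefore has the required error. ■

## Appendix B. Proof of Lemma 13

**Proof** Order $\bigcup_jG_j$ first by $j$ and then by the order of $\mathbb R$. Unions of $i$ intervals have VC-dimension at most $2i$, and $i\ln(e+n'/i)=O(i\nu+z)$. Apply (T2) with a union bound over $i$. For a universal $C_0$, with probability $1-\delta/8$, every union $E$ of any number $i$ of intervals satisfies
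$$n'P(E)\le2N(E)+C_0(i\nu+z),\qquad N(E)\le2n'P(E)+C_0(i\nu+z),\tag{12}$$
where $N(E)$ counts the points of either one of the two samples in $E$.

*The procedure.* Let $b=\lceil8r+6C_0\nu\rceil$. Scan each $G_j$ from left to right. Close the current cell at the first point at which it contains at least $b$ points of the first sample, counted with multiplicity. This endpoint belongs to the cell. Each $G_j$ ends with at most one *unfinished* cell.

On endpoints, $\hat f$ takes the observed label. On the rest of a cell where $g=q$, it takes a constant value $Y$, defined as follows. Read the first $r$ labels that the second sample shows in the cell as the binary digits of an integer in $\{0,\dots,k-1\}$. Let $Y=1$ exactly when this integer is at least $k(1-q)$. If there are fewer than $r$ labels, let $Y=0$. Outside $\bigcup_jG_j$, let $\hat f=g$.

Define the *cost* of a cell $c$ as
$$\int_c\big(|\hat f-l|-|g-l|\big)\,d\Lambda+\frac{\theta(c)^2}{4k\Lambda(c)}.$$
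By Cauchy–Schwarz, the total cost is at least $\mathrm{er}(\hat f)-\mathrm{er}(g)+U$. We show that it is at most $Cz\nu$.

*Large cells.* Suppose that $i$ finished cells have $n'P(c)>6kb$, and let $E$ be their union. Without its endpoint, each has fewer than $b$ points of the first sample. By (12), the part of $E$ outside the endpoints has $n'P$-mass at most $3ib+C_0z\le n'P(E)/(2k)+C_0z$. The classifier $\hat f$ is correct on the endpoints, while $|g-l|\ge1/k$ on $E$. The total cost of these cells is therefore at most $(\frac1{2k}-\frac1k+\frac1{4k})\Lambda(E)+Cz\le Cz$.

*Sparse cells.* Suppose that $i$ finished cells have fewer than $r$ points of the second sample, and let $E$ be their union. Applying (12) to both samples gives $ib\le4ir+3C_0(i\nu+z)$. Hence $ib\le6C_0z$ and $n'P(E)\le7C_0z$. By (12) again, the unfinished cells have $\Lambda$-mass at most $C(\nu+z)$. A cell costs at most twice its mass, so all these cells cost at most $Cz\nu$.

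*The remaining cells.* These have $\Lambda(c)\le\omega$, where $\omega=6kbn/n'\le C\nu$. Condition on the first sample and on the cell of each point of the second sample. The labels are then independent, and in cell $c$ they equal $1$ with probability $(1+\beta)/2$, where $\beta=\theta(c)/\Lambda(c)$. The cost of $c$ is at most $\theta(c)(q-Y+\beta/(4k))$. By complementing the labels and the prediction, we may assume $\beta\ge0$.

The bit $Y$ is a nondecreasing function of its labels $y_1,\dots,y_r$. Let $\mu(p)$ be its mean when they have mean $p$, so that $\mu(1/2)=q$. The inequality of Moore and Shannon (1956) states that
$$p(1-p)\mu'(p)=\mathrm{Cov}\Big(Y,\sum_iy_i\Big)\ge\mathrm{Var}(Y)=\mu(p)(1-\mu(p)).$$
It follows from Harris's inequality, since $\sum_iy_i-Y$ is nondecreasing. Integrating, the odds of $Y=1$ are at least $\frac q{1-q}\cdot\frac{1+\beta}{1-\beta}\ge\frac q{1-q}e^{2\beta}$.

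Let $\chi(v)=\ln(1-q+qe^v)$, which is convex. For $0\le u\le\beta$,
$$\ln\mathbb Ee^{-uY}\le\chi(2\beta-u)-\chi(2\beta)\le-u\chi'(\beta),$$
and
$$\chi'(\beta)\ge q+q(1-q)(1-e^{-\beta})\ge q+\frac\beta{4k}.$$
Taking $u=\theta(c)/\omega\le\beta$ gives $\mathbb E\exp\big(\theta(c)(q-Y+\beta/(4k))/\omega\big)\le1$. The cells are conditionally independent. By Markov's inequality, their total cost is at most $\omega\ln(8/\delta)\le Cz\nu$ with probability $1-\delta/8$. ■
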